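# One Byzantine Agent Defeats Consensus-Based Non-Bayesian Learning with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-Bayesian learning, each agent pools the beliefs of its neighbors, applies Bayes' rule to its newest signal, and forgets everything else. Su and Vaidya defended this process against Byzantine agents by making two changes: a fault-tolerant pooling step, and perfect recall of all private signals. We show that no choice of consensus step can replace the second change, and we determine how much recall is needed.

- Let the agents pool the last finitely many messages by any time-invariant, geometrically stable consensus map, and let them discount their past signals by any factor $\beta<1$. The map need not be linear, monotone, symmetric or continuous. On every network there is a signal model, in which each agent could learn alone, where the rule either fails without faults or fails almost surely against a single Byzantine agent.
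- For monotone, translation-equivariant pooling and weak Gaussian signals of divergence $D$, a recall of $\Theta(1/D)$ rounds is necessary and sufficient on every network that supports iterative Byzantine consensus. On the complete network with $n$ agents and $f\ll n$ faults, the threshold is $(\pi+o(1))(f/n)^2/D$, and the median attains it.

## 1 Introduction

Jadbabaie et al. [8] proposed non-Bayesian learning as a tractable way for networked agents to identify an unknown state. Its log-linear form has been analyzed in detail (see, e.g., [13]). In the axiomatic treatment of Molavi et al. [12], the defining feature of these rules is *imperfect recall*: current beliefs stand in for the whole history.

Linear pooling of log-beliefs is easy to manipulate [14]. Su and Vaidya [15] gave the first rules that tolerate Byzantine agents. They replaced averaging by a Byzantine consensus step. They also replaced the likelihood of the current signal by the likelihood of all signals observed so far, noting that this eases the analysis. The later rules of Mitra et al. [11] and Wu et al. [18] likewise keep a private posterior based on an agent's entire signal history. When protocols may use full histories and signatures, even the optimal error exponent is known [10].

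All these defenses give up imperfect recall. This leaves a basic question open: can agents that forget be protected by a sufficiently good pooling rule?

Results for other models point both ways. Amir et al. [1] found a stationary rule with bounded recall that tolerates bots. There, each agent receives one signal, and learning is approximate on large graphs of slow growth. In stochastic optimization, small attacks can hide in the noise and accumulate [2]. Karimireddy et al. [9] turned this observation into a lower bound and showed that momentum is a remedy. Their bound, the closest earlier result we know, covers algorithms that are invariant under a separate relabeling of the workers in every round. It also needs a number of faulty workers that grows with the time horizon. Consensus-based learners are not invariant in this sense, since every agent has its own state and may treat each neighbor differently.

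**Contributions:** We give an impossibility theorem and a threshold for recall.

- With fading memory, no consensus map tolerates even one fault for all signal models (Theorem 1). The map may be designed for the network and the likelihoods, and may behave differently at different levels of belief. For the pairwise rule of [15], which corresponds to $\beta=1$, every $\beta<1$ can lead all agents to certainty in the false state.
- For Gaussian signals with $D\to0$, monotone translation-equivariant pooling needs recall at least $(1-o(1))\pi f^2/((n-f+1)^2D)$ (Theorem 2). On the complete network, the median succeeds once recall exceeds $\pi f^2/((n-2f+1)^2D)$ (Theorem 3). Recall $O(1/D)$ suffices on every network covered by [15] (Theorem 4).

**Outline:** Section 2 states the model, and Section 3 defines consensus maps. Section 4 proves the impossibility theorem. Sections 5 and 6 give the lower and upper bounds on recall. Section 7 concludes.

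## 2 Problem Formulation

**Network Model:** There are $n\ge2$ agents on a directed graph $G$, communicating in synchronous rounds. A fixed, unknown set of at most $f$ agents is Byzantine. These agents know the true state and the execution so far, but not future signals. They may send arbitrary messages.

**Observation Model:** The true state $\theta^*$ is $\theta_+$ or $\theta_-$. In round $t$, agent $i$ observes a signal $s_t^i$ with law $\ell_i(\cdot|\theta^*)$, independently across agents and rounds. It holds a belief $\mu_t^i$. Write
$$L_t^i=\log\frac{\ell_i(s^i_t|\theta_+)}{\ell_i(s_t^i|\theta_-)},\qquad x_t^i=\log\frac{\mu_t^i(\theta_+)}{\mu_t^i(\theta_-)}.$$

**Learning Rules:** Fix a window $W\ge1$, and let $y_t=(x_{t-W+1},\dots,x_t)$. A pooling map $A:\mathbb R^{nW}\to\mathbb R^n$ and a discount $\beta\in[0,1]$ define the rule $(A,\beta)$:
$$U_t=\beta U_{t-1}+L_t,\qquad x_t=A(y_{t-1})+U_t,\qquad U_0=0,\quad y_0=0. \tag{1}$$
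Agent $i$ evaluates $A_i$ on its own values and those received from its incoming neighbors.

The case $W=1$, $\beta=0$ is classical non-Bayesian learning. The case $\beta=1$ uses the cumulative likelihood, as in [15]. We define the *recall* of the rule as
$$\tau=\frac{1+\beta}{1-\beta}.$$
This is the effective sample size $(\sum_k\beta^k)^2/\sum_k\beta^{2k}$ of the discounted sum.

A rule is *$f$-resilient* for a signal model if $\mu_t^i(\theta^*)\to1$ almost surely for every non-faulty $i$, under both states and every behavior of at most $f$ faulty agents.

## 3 Consensus Maps

Throughout, $\|\cdot\|$ is the maximum norm, and $\operatorname{osc}y$ is the largest entry of $y$ minus the smallest.

**Definition 1.** A Borel map $A$ is a *consensus map with constant $\Gamma\ge1$* if it has the following two properties.

- **(A1)** Each $A_i(y)$ lies between the smallest and largest entries of $y$.
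- **(A2)** For every $y_0$ and all inputs $u_t\in\mathbb R^n$, the sequence $x_t=A(y_{t-1})+u_t$ satisfies
$$\operatorname{osc}y_t\le\Gamma e^{-t/\Gamma}\operatorname{osc}y_0+\Gamma\sum_{s=1}^te^{-(t-s)/\Gamma}\|u_s\|.$$

We call $A$ *equivariant* if $A(y+c\mathbf 1)=A(y)+c\mathbf 1$ for all real $c$. We call it *monotone* if it is nondecreasing in every entry. Monotone equivariant maps are studied as robust opinion aggregators in [5].

Definition 1 concerns only executions without faults. Its main example is the *trimmed mean* [17]. Here an agent discards the $f$ largest and $f$ smallest received values, and averages the rest with its own.

A *reduced graph* is obtained from $G$ by deleting at most $f$ faulty nodes, and then at most $f$ further incoming links at each remaining node. A *source component* is a strongly connected component with no incoming links. The following condition characterizes the networks that support iterative scalar Byzantine consensus [17].

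**Assumption 1.** Every reduced graph has exactly one source component.

**Proposition 1** ([16]; see [15, Section 3])**.** *Suppose Assumption 1 holds. Whatever values are held and sent in round $t$, the trimmed mean multiplies the vector of non-faulty values by a row-stochastic matrix $\mathbf A[t]$. There are $c,\omega>0$ and $\varrho<1$, depending only on $G$ and $f$, such that $\Phi(t,r)=\mathbf A[t]\cdots\mathbf A[r]$ satisfies*
$$|\Phi_{ij}(t,r)-w_j(r)|\le c\varrho^{t-r}.$$
*Here $w(r)$ is a stochastic vector whose entries are at least $\omega$ on the source component of some reduced graph.*

Expanding $x_t$ in these products shows that the trimmed mean is a consensus map. It is also monotone, equivariant and Lipschitz. The Tverberg-point step of [15] has the same kind of matrix representation under the network condition assumed there. So, for any fixed Borel choice of Tverberg points, it too induces a consensus map on log-odds.

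## 4 Impossibility of Learning with Fading Memory

**Theorem 1.** *Fix $n\ge2$, $W\ge1$, $\Gamma\ge1$ and $\beta\in[0,1)$. There are distinct signal laws $\ell(\cdot|\theta_+)$ and $\ell(\cdot|\theta_-)$, common to all agents, such that the following holds for every consensus map $A$ with constant $\Gamma$.*

*If $(A,\beta)$ learns $\theta_-$ almost surely in the absence of faults, then under $\theta_+$ some single faulty agent $b$ can ensure*
$$\liminf_{t\to\infty}\mu_t^i(\theta_+)=0\quad\text{a.s., for all }i\ne b.$$
*If $A$ is equivariant, $b$ can ensure that these beliefs tend to $0$ exponentially fast. For each uniformly continuous $A$, the signal space can be taken finite.*

In particular, no such rule is $1$-resilient. The faulty agent will simply run the protocol on made-up signals.

The proof views the beliefs as a random walk on a strip around the diagonal, in the spirit of [4]. Weak signals change the odds of moving down rather than up by at most a constant factor per section of the strip. On average over long sections, one agent can change these odds by a much larger factor.

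### 4.1 The Signal Model

In this section, a *constant* depends only on $n,W,\Gamma,\beta$.

The signals have densities $\varphi_\pm(s)\propto\varphi(s)e^{\pm\varepsilon s/2}$, where $\varphi$ is an even density specified below. Thus $L_t^i=\varepsilon s_t^i$. Dividing $x_t$ and $U_t$ by $\varepsilon$ replaces $A$ by $A(\varepsilon\,\cdot)/\varepsilon$, which is a consensus map with the same constant. We may therefore write $U_t=\beta U_{t-1}+s_t$. All estimates below are uniform in $A$, so $\varepsilon$ can be chosen last.

Let $z_t=(x_{t-W},\dots,x_t)$. This vector determines $U_t=x_t-A(y_{t-1})$, so $(z_t)$ is a Markov chain. By (A1),
$$\|U_t\|\le\operatorname{osc}z_t\le\operatorname{osc}y_{t-1}+2\|U_t\|.$$
If all signals have magnitude at most $\delta$, then $\|U_t\|\le\beta^t\operatorname{osc}z_0+\delta/(1-\beta)$. Together with (A2), this gives a constant $B\ge1$ such that
$$\operatorname{osc}z_t\le Be^{-t/B}\operatorname{osc}z_0+B\delta. \tag{2}$$

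Put $M=8B+6$ and $R=BM+1$. For a constant $\eta\in(0,1/2]$ fixed below, let
$$\varphi=(1-\eta)\,\mathrm{Unif}[-2,2]+\eta\,\mathrm{Unif}[-M,M].$$
Under the *reference law*, all signals are independent with density $\varphi$. Lemmas 1–4 concern this law.

Let $\mathbb X=\{z:\operatorname{osc}z\le R\}$. The *level* of $z_t$ is $\operatorname{lv}(z_t)=\lfloor x_t^1\rfloor$. Let $\nu_k$ be the uniform distribution on $[k,k+1)^{n(W+1)}$. Let $\lambda_k$ be Lebesgue measure on $\{z:\operatorname{lv}(z)=k,\ \operatorname{osc}z\le2B+1\}$.

**Lemma 1.** *There are constants $T,J\in\mathbb N$ and $\gamma\in(0,1)$, independent of $\eta$, such that the $T$-round transition kernel $Q$ satisfies the following for all $z\in\mathbb X$.*

*(a) Any $T$ rounds of signals in $[-M,M]$ lead from $z$ into $\mathbb X$ and change the level by at most $J$.*

*(b) If $|k-\operatorname{lv}(z)|\le1$, then $Q(z,\cdot)\ge\gamma\nu_k$ and $Q(z,\cdot)\ge\gamma\eta^{n(W+1)}\lambda_k$.*

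*(c) $Q(z,\cdot)\le\sum_{|k-\operatorname{lv}(z)|\le J}\lambda_k+Q'(z,\cdot)$, where $0\le Q'\le Q$ and $Q'(z,\cdot)$ has mass at most $nT\eta$.*

*Proof.* We first steer the chain toward $c=k+1/2$. Require all signals to have magnitude at most $(1-\beta)/2$ until $\|U_t\|\le1$. This takes a bounded number of rounds.

Put $\delta=1/(8\Gamma(\Gamma+1))$. From then on, require $U_{t+1}\in[\delta/2,\delta]^n$ if $x_t^1<c$, and $-U_{t+1}\in[\delta/2,\delta]^n$ otherwise. In both phases, each requirement confines the signals to a cube of fixed size inside $[-2,2]^n$, where $\varphi\ge1/8$.

By (A2), $\operatorname{osc}y_t\le1/4$ after a bounded number of rounds. From that point, (A1) gives
$$\|x_{t+1}-c\mathbf 1\|\le\max\{\|y_t-c\mathbf 1\|-\delta/2,\ 1/2\}.$$
Hence there is a constant $T_0$ such that, from round $T_0$ on, steering keeps all entries of $y_t$ in $[k,k+1]$ and keeps $\|U_t\|\le1$.

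Choose $T\ge T_0+W+1$ with $Be^{-T/B}R\le1$. Steering until round $T-W-1$ succeeds with probability bounded below independently of $\eta$. Given the state at that round, $z_T$ has density
$$\prod_{t=T-W}^T\prod_i\varphi(U_t^i-\beta U_{t-1}^i),\qquad U_t=x_t-A(y_{t-1}).$$
On the support of $\nu_k$, all these $U_t$ have norm at most $1$, so each factor is at least $1/8$. On the support of $\lambda_k$, they have norm at most $4B+3$, so each factor is at least $\eta/(2M)$. This proves (b).

Part (a) follows from (2), (A1) and the bound $\|U_t\|\le R+M/(1-\beta)$.

For (c), let $Q'$ be the contribution of the event that some signal comes from the wide component of $\varphi$. Outside that event, $\operatorname{osc}z_T\le2B+1$ by (2). The same product formula, with $\mathrm{Unif}[-2,2]$ in place of $\varphi$, bounds the density by $1$. $\square$

Fix $\eta=\gamma^J/(2nT)$. From now on we observe the chain once per *block* of $T$ rounds.

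### 4.2 Proof of the Main Theorem

Let $r=2J+2$, and let $K\ge(r+3)J$ be an integer. Given integers $k_j\in[3jK,3jK+K]$ for $j\in\mathbb Z$, define the *zones*
$$\mathcal Z_j=\{z\in\mathbb X:|\operatorname{lv}(z)-k_j|\le J\}.$$
By Lemma 1(a), the chain cannot jump over a zone. Define the escape probabilities
$$u_j=\Pr\nolimits_{\nu_{k_j+J+1}}(\text{enter }\mathcal Z_{j+1}\text{ before }\mathcal Z_j),\qquad d_j=\Pr\nolimits_{\nu_{k_j-J-1}}(\text{enter }\mathcal Z_{j-1}\text{ before }\mathcal Z_j).$$
Both are at least $\gamma^{4K}$, by Lemma 1(b). Put $\rho_j=d_j/u_j$.

A *stage at $j$* starts from a state $z\in\mathbb X$ with $|\operatorname{lv}(z)-k_j|\le J+1$. It ends when the chain enters $\mathcal Z_{j-1}$ or $\mathcal Z_{j+1}$. Its *odds* are the probability of ending in $\mathcal Z_{j-1}$ divided by the probability of ending in $\mathcal Z_{j+1}$.

We use two key lemmas, proved in Section 4.3.

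**Lemma 2.** *For every $\Lambda>1$ and all sufficiently large $K$, uniformly in $A$, the $k_j$ can be chosen so that $u_jd_j\le1/\Lambda$ for all $j$. If $A$ is equivariant, one may take $k_j=3jK$.*

**Lemma 3.** *There is a constant $C_1\ge1$, independent of $K$, with the following properties.*

*(a) Every stage at $j$ has odds between $\rho_j/C_1$ and $C_1\rho_j$.*

*(b) For each $j$, some agent $b_j$ can choose its signals in $[-M,M]$ so that every stage at $j$ has odds at least $\rho_jd_j^{-1/n}/C_1$.*

*In both cases, each exit has probability at least some $p_K>0$, and the duration has an exponential tail. These last two bounds are uniform in $A$, $j$ and the starting state.*

*Proof of Theorem 1.* Put $C=2C_1$, $\alpha=1/(2n^2)$ and $\Lambda=(4C^2)^{1/\alpha}$. Choose $K$ and the $k_j$ by Lemma 2.

*Step 1: passing to the true signal laws.* Choose $H'$ so that the stages of Lemma 3 last more than $H'$ blocks with probability at most $p_K/20$. Then choose $\varepsilon>0$ so small that $\varphi_\pm\ge\varphi/2$ and
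$$nTH'\,d_{\rm TV}(\varphi,\varphi_\pm)\le p_K/20.$$

A faulty agent $b$ uses the strategy of Lemma 3(b) during the first $H'$ blocks of each stage at a site $j$ with $b_j=b$. At all other times it draws its signals from $\varphi$.

Couple each actual stage with the corresponding reference stage. Each exit probability changes by at most $p_K/10$. Hence the odds bounds of Lemma 3 hold under either state, conditionally on the past, with $C$ in place of $C_1$.

Durations still have a uniform exponential tail. Indeed, after $H'$ blocks, any sufficiently long run of signals in $[1,2]$ makes all entries of $U_t$ at least $1/4$, and then ends the stage by (A1). For the same reason, the chain started at $0$ enters some zone almost surely. Let $Y_0,Y_1,\dots$ be the sites of the successive stages from then on.

*Step 2: what learning $\theta_-$ implies.* For positive numbers $o_1,o_2,\dots$, define the birth–death scale function
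$$S(j)=\sum_{i=0}^{j-1}o_1\cdots o_i,\qquad j\ge0.$$
Start $Y$ at a positive site and stop it at $0$. Then $S(Y_m)$ is a submartingale if the odds at each site $j$ are at most $o_j$. It is a supermartingale if they are at least $o_j$.

Consider the fault-free execution under $\theta_-$, and take $o_j=C\rho_j$. The process $Y$ visits $1$ with positive probability. If $S$ were bounded, $Y$ would then avoid $0$ forever with probability at least $1/S(\infty)$. This contradicts learning $\theta_-$. So $\sum_iC^i\rho_1\cdots\rho_i=\infty$, and therefore
$$\rho_1\cdots\rho_i\ge(2C)^{-i}\quad\text{for infinitely many }i. \tag{3}$$

*Step 3: choosing the faulty agent.* Under $\theta_+$ with $b$ faulty, the odds at $j$ are at least
$$o_j^b=\begin{cases}\rho_jd_j^{-1/n}/C,&b=b_j,\\ \rho_j/C,&b\ne b_j.\end{cases}$$
The geometric mean of these numbers over the $n$ choices of $b$ is
$$\rho_jd_j^{-2\alpha}/C=\rho_j^{1-\alpha}(u_jd_j)^{-\alpha}/C\ \ge\ 4C\rho_j^{1-\alpha}.$$
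By (3), some fixed $b$ satisfies
$$o_1^b\cdots o_i^b\ge2^i\quad\text{for infinitely many }i. \tag{4}$$

For this $b$ the scale function is unbounded. A nonnegative supermartingale converges almost surely, so $Y$ returns to $0$ almost surely from every positive site. Every downward step has conditional probability at least $p_K/2$. The conditional Borel–Cantelli lemma now gives $\liminf_mY_m=-\infty$.

Throughout stage $m$, all rescaled log-odds are within a constant of $3KY_m$. This proves the first assertion.

If $A$ is equivariant, take $k_j=3jK$. Then $u_j$, $d_j$ and $b_j$ can be taken independent of $j$, and (4) gives $o_j^b\ge2$. So $Y$ has conditional drift at most $-1/3$, and $\limsup_mY_m/m\le-1/3$ almost surely. The first $m$ stages last $O(m)$ rounds almost surely. Hence $\limsup_tx_t^i/t<0$.

*Step 4: finite signal spaces.* Partition $[-M,M]$ into finitely many intervals of length at most $\Delta\le1/2$. Let each agent observe only the interval containing its signal. The likelihood ratio of an interval is a weighted average of $e^{\varepsilon s}$ over it. Thus the rescaled input lies in $[-M,M]$ and differs from the unrounded signal by at most $\Delta$.

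At the start of each stage, launch a shadow chain from the actual state, driven by the unrounded signals. The faulty agent can simulate this chain by sampling those signals conditionally on the observed intervals. It applies its strategy to the shadow chain.

If $A$ is uniformly continuous and $\Delta$ is small, the two chains stay within distance $1$ for $H'$ blocks. End the stage when the shadow chain exits, if this happens within $H'$ blocks. Otherwise end it when the actual chain is next in a neighboring zone. The following stage starts within $J+1$ levels of the center of its zone, as the definition of a stage permits. Steps 1–3 then apply unchanged. $\square$

### 4.3 Proofs of the Key Lemmas

*Proof of Lemma 2.* Let $u(k)$ be the probability, starting from $\nu_{k+J+1}$, of reaching a level $\ge k+K$ before a level $\le k+J$. Let $d(k)$ be the probability, starting from $\nu_{k-J-1}$, of reaching a level $\le k-K$ before a level $\ge k-J$.

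We have $u_j\le u(k_j)$ and $d_j\le d(k_j)$. So it suffices to find, in every interval $[a,a+K]$, an integer $k$ with $\min\{u(k),d(k)\}\le1/\Lambda$.

Suppose $d(k)>1/\Lambda$ throughout the interval. Consider a state at a level $l$ with $a+J<l\le a+K-J-1$. By Lemma 1(b), the law of the next state dominates $\gamma\nu_l$. Apply the bound on $d(l+J+1)$. With probability at least $\gamma/\Lambda$, the chain falls to a level $\le a$ before it exceeds level $l$.

To climb from $a+J+1$ to $a+K$, the chain must exceed its record level at least $K/J-4$ times while that record is in this range. By the strong Markov property,
$$u(a)\le(1-\gamma/\Lambda)^{K/J-4},$$
which is at most $1/\Lambda$ for large $K$.

If $A$ is equivariant, $u(k)$ and $d(k)$ do not depend on $k$, so every $k$ works. $\square$

For Lemma 3 we need a boundary Harnack inequality. It shows that no special pattern of disagreement makes a long crossing much easier. This is the purpose of the wide component of $\varphi$.

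**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. For integers $a<a'$, let $g(z)$ be the probability of reaching a level $\ge a'$ before a level $\le a$. Then*
$$g(z)\le C_0\,\nu_{a+1}(g)\quad\text{for all }z\in\mathbb X\text{ with }\operatorname{lv}(z)\le a+(r+1)J.$$
*The mirror statement holds for downward crossings.*

*Proof.* We have $g=0$ at levels $\le a$, $g=1$ at levels $\ge a'$, and $g=Qg$ in between. Write $g_k=\nu_k(g)$ and $c=1/(\gamma\eta^{n(W+1)})$. We claim that
$$g_{k+1}\le g_k/\gamma\quad(k>a),\qquad\lambda_k(g)\le cg_k\quad(k\in\mathbb Z).$$
For $a<k<a'$, both follow from Lemma 1(b). For $k\ge a'$, use $g_k=1$ and the fact that $\lambda_k$ has mass at most $c$, again by Lemma 1(b). For $k\le a$, both sides of the second inequality vanish.

Let $S_i=\sup\{g(z):z\in\mathbb X,\ \operatorname{lv}(z)\le a+iJ\}$. Lemma 1(c) and the choice of $\eta$ give
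$$S_i\le(2J+1)c\,\gamma^{-(i+1)J}g_{a+1}+\tfrac12\gamma^JS_{i+1}.$$
States at levels $k\ge a'$ also obey this bound, because there $g(z)=g_k$. With $c'=(2J+1)c\gamma^{-J}$, we obtain
$$\gamma^{iJ}S_i\le c'g_{a+1}+\tfrac12\gamma^{(i+1)J}S_{i+1}.$$
Since $S_i\le1$, iteration yields $\gamma^{iJ}S_i\le2c'g_{a+1}$. Take $i=r+1$. The mirror statement follows because Lemma 1 is symmetric in the two directions. $\square$

*Proof of Lemma 3.* Split a stage into *trials*. A trial runs for $r$ blocks and then continues until the chain is in $\mathcal Z_{j-1}\cup\mathcal Z_j\cup\mathcal Z_{j+1}$. The neighboring zones cannot be reached in the first $r$ blocks.

After these $r$ blocks, the law of the state dominates each of $\gamma^r\nu_{k_j+J+1}$ and $\gamma^r\nu_{k_j-J-1}$. The level is then within $(r+2)J$ of $k_j$. By Lemma 4, every trial satisfies
$$\gamma^ru_j\le\Pr(\text{ends in }\mathcal Z_{j+1})\le C_0u_j,\qquad\gamma^rd_j\le\Pr(\text{ends in }\mathcal Z_{j-1})\le C_0d_j. \tag{5}$$
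Summing over trials proves (a).

For (b) we use a principle from collective coin flipping [3, 6]: one of $n$ players can raise the probability of an event from $p$ to $p^{1-1/n}$. We prove the version we need.

By Lemma 1(b), from any state between two zones the chain enters a zone within $4K$ blocks with probability at least $\gamma^{4K}$. Choose $H$ so that it fails to do so within $H$ blocks with probability at most $\gamma^{4K}/2$.

For a start $z$ between $\mathcal Z_{j-1}$ and $\mathcal Z_j$, let $E$ be the event of entering $\mathcal Z_{j-1}$ within $H$ blocks and before $\mathcal Z_j$. Put $p(z)=\Pr_z(E)$ and $\nu=\nu_{k_j-J-1}$. Then $\nu(p)\ge d_j/2$. By Lemma 4, $p\le C_0d_j$ on the support of $\nu$.

List the next $nTH$ signals by round and, within a round, by agent. Let $p_m$ be the conditional probability of $E$ given the first $m$ signals. Whenever the $m$-th signal belongs to $b$, let $b$ draw it from the density $\varphi\cdot p_m/p_{m-1}$. The ratio is read as $1$ if $p_{m-1}=0$. This strategy is causal, because $x_t^b$ is first transmitted in round $t+1$.

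Relative to the reference law, the resulting law $\Pr^b_z$ has density
$$\Pi_b=\prod_{m\text{ belonging to }b}p_m/p_{m-1}.$$
On $E$ the product $\prod_b\Pi_b$ telescopes to $1/p(z)$ almost surely. The inequality of arithmetic and geometric means gives
$$\frac1n\sum_b\Pr\nolimits_z^b(E)=\mathbb E_z\Big[\mathbf 1_E\,\frac1n\sum_b\Pi_b\Big]\ge p(z)^{1-1/n}.$$
Integrating against $\nu$, we find an agent $b_j$ with
$$\Pr\nolimits_\nu^{b_j}(E)\ge\nu(p)\,(C_0d_j)^{-1/n}\ge\frac{d_j^{1-1/n}}{2C_0}.$$

In each trial, $b_j$ draws from $\varphi$ for the first $r$ blocks. If the chain is then below $\mathcal Z_j$, it uses the strategy above until $H$ further blocks pass or the trial ends. At all other times it draws from $\varphi$.

The probability that the trial ends in $\mathcal Z_{j+1}$ is unchanged, since the chain cannot jump over $\mathcal Z_j$. The probability that it ends in $\mathcal Z_{j-1}$ is at least $\gamma^rd_j^{1-1/n}/(2C_0)$. Together with (5), this proves (b) with $C_1=2C_0^2\gamma^{-r}$.

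In both cases, each trial takes each exit with probability at least $p_K=\gamma^{r+4K}/(2C_0)$. Trial lengths have uniform exponential tails, and hence so do stage lengths. $\square$

**Remark 1.** Neither (A2) nor $\beta<1$ can be dropped. Agents that ignore their neighbors learn in the signal model above. For finite signal spaces, the trimmed mean with $\beta=1$ is resilient under Assumption 1 when all agents are informative [15].

**Remark 2.** The proof applies (A2) only within single blocks, where the unscaled oscillation is $O(\varepsilon)$. It is therefore enough that (A2) hold along trajectories of oscillation at most $1$. Rules that clip or ignore large disagreements are covered, provided they satisfy (A1) and this local form of (A2).

## 5 A Lower Bound on Recall

We now take $W=1$ and identical Gaussian signals with divergence $D$. Thus $L_t^i\sim N(\pm D,2D)$ under $\theta_\pm$. For $\beta<1$,
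$$U_t=\pm m\mathbf 1+\xi_t+e_t. \tag{6}$$
Here $e_t\to0$ geometrically, and the coordinates of $\xi_t$ are independent, centered, stationary Gaussian sequences with covariance $\sigma^2\beta^{|t-s|}$. The parameters are
$$m=\frac D{1-\beta},\qquad\sigma^2=\frac{2D}{1-\beta^2},\qquad\frac m\sigma=\sqrt{\tau D/2}.$$

**Theorem 2.** *Fix $1\le f<n$, $\Gamma\ge1$ and $\delta\in(0,1)$. There is $D_0>0$ with the following property. Let $A$ be any monotone equivariant consensus map with constant $\Gamma$, and suppose*
$$D\le D_0,\qquad\tau\le(1-\delta)\frac{\pi f^2}{(n-f+1)^2D}.$$
*Then, under one of the two states, $f$ faulty agents can make every non-faulty agent's belief in the true state tend to $0$ exponentially fast, almost surely.*

Put $\kappa=\sqrt{\pi/2}\,f/(n-f+1)$, and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. The key lemma is a finite-sample relative of Huber's theorem on the minimax bias of the median [7].

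**Lemma 5.** *For every $\kappa'<\kappa$ there is $\Delta>0$ with the following property. If $h:\mathbb R^n\to\mathbb R$ is monotone and $h(z+c\mathbf 1)=h(z)+c$ for all $z,c$, then some set $F$ of size $f$ satisfies*
$$\mathbb E[h(Z+\Delta\mathbf 1_F)-h(Z-\Delta\mathbf 1_F)]>2\kappa'.$$

*Proof of Theorem 2.* Choose $\kappa'\in(\sqrt{1-\delta}\,\kappa,\kappa)$, and take $\Delta$ from Lemma 5.

For an integer $K$, let $\Psi(v_1,\dots,v_K)$ be the value of $x_K^1$ when $x_0=0$ and $x_t=A(x_{t-1})+v_t$. The function $\Psi$ is monotone, and adding $c_t\mathbf 1$ to each $v_t$ adds $\sum_tc_t$ to it. In particular, $\Psi$ is Lipschitz.

Let $\sigma_K^2$ be the variance of $\sum_{t=1}^K\xi_t^i$, and put $Z^i=\sum_{t=1}^K\xi_t^i/\sigma_K$. Gaussian regression gives $\xi_t=c_tZ+\tilde\xi_t$, where $\tilde\xi$ is independent of $Z$, $0\le c_t\le\sigma$, and $\sum_tc_t=\sigma_K$. Hence
$$h(z)=\sigma_K^{-1}\,\mathbb E\,\Psi\big((c_tz+\tilde\xi_t)_{t\le K}\big)$$
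satisfies the hypotheses of Lemma 5. Let $F$ be the resulting set.

The agents in $F$ follow the rule with one change. They use $U_t^i-\Delta\sigma$ in the belief update under $\theta_+$, and $U_t^i+\Delta\sigma$ under $\theta_-$.

By monotonicity and equivariance, $x^1_{(j+1)K}-x^1_{jK}$ differs by at most $\operatorname{osc}x_{jK}$ from the value of $\Psi$ on the inputs of those $K$ rounds. The common term $\pm m\mathbf 1$ does not affect oscillations. So (A2) bounds $\operatorname{osc}x_t$, up to a vanishing term, by
$$\Gamma\sum_{s\le t}e^{-(t-s)/\Gamma}(\|\xi_s\|+\Delta\sigma).$$
This is a stationary sequence with mean at most $C'\sigma$, where $C'=\Gamma(\Gamma+1)(n+\Delta)$.

The process $\xi$ is mixing, so the ergodic theorem applies along multiples of $K$. Using $c_t\le\sigma$ and monotonicity, we obtain, almost surely and for every $i$,
$$\limsup_t\frac{x_t^i}t\le m+\frac{\sigma_K}K\,\mathbb Eh(Z-\Delta\mathbf 1_F)+\frac{C'\sigma}K\quad\text{under }\theta_+,$$
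$$\liminf_t\frac{x_t^i}t\ge-m+\frac{\sigma_K}K\,\mathbb Eh(Z+\Delta\mathbf 1_F)-\frac{C'\sigma}K\quad\text{under }\theta_-.$$
If the second right-hand side exceeds the first, then the first is negative or the second is positive. Either case proves the theorem.

Since $\sigma_K^2\ge\sigma^2\max\{K,K^2\beta^K\}$, it suffices to find $K$ with
$$\kappa'\max\{K^{-1/2},\beta^{K/2}\}-C'/K>\sqrt{\tau D/2}. \tag{7}$$
The right side is at most $\sqrt{1-\delta}\,\kappa<\kappa'$. Hence there are $K_1$ and $\beta_1<1$ such that (7) holds with $K=K_1$ whenever $\beta\ge\beta_1$.

For $\beta<\beta_1$, the recall $\tau$ is bounded. Choose $K_2$ with $\kappa'K_2^{-1/2}>C'/K_2$. Then (7) holds with $K=K_2$ once $D_0$ is small enough. $\square$

*Proof of Lemma 5.* Let $P,N$ be disjoint sets with $|P|+|N|\le f$. Define $h_{P,N}$ by sending the coordinates in $N$ to $-\infty$, and then those in $P$ to $+\infty$. This is a monotone equivariant function of the remaining coordinates. It is therefore either Lipschitz or identically infinite. Put $\bar h(P,N)=\mathbb Eh_{P,N}(Z)$. We first show that
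$$\max_{|F|=f}\,[\bar h(F,\emptyset)-\bar h(\emptyset,F)]\ge2\kappa. \tag{8}$$
We may assume that the left side is finite. By monotonicity, every $\bar h(P,N)$ is then finite.

Let $|P|+|N|=f-1$ and $i\notin P\cup N$. The function $q_i(y)=\mathbb E[h_{P,N}(Z)\mid Z^i=y]$ is nondecreasing. It lies between $\bar h(P,N\cup\{i\})$ and $\bar h(P\cup\{i\},N)$. The standard Gaussian density is at most $1/\sqrt{2\pi}$, so
$$\bar h(P\cup\{i\},N)-\bar h(P,N\cup\{i\})\ge\int q_i'(y)\,dy\ge\sqrt{2\pi}\;\mathbb E\,\partial_ih_{P,N}(Z).$$
By equivariance, the $n-f+1$ partial derivatives of $h_{P,N}$ sum to $1$ almost everywhere. The average of the left side over $i$ is thus at least $\sqrt{2\pi}/(n-f+1)$.

Now take a uniformly random ordered set $F$ of size $f$. Start from $(P,N)=(\emptyset,F)$, and move its elements from $N$ to $P$ one at a time. Given the other $f-1$ elements, the one being moved is uniform among the remaining agents. Summing the $f$ expected increments proves (8).

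It remains to make $\Delta$ uniform. The functions $h$ in question with $h(0)=0$ are $1$-Lipschitz, and they form a compact set under locally uniform convergence. For each $\Delta$, those satisfying the conclusion of the lemma form an open subset. These subsets increase with $\Delta$. By (8) and monotone convergence they cover the compact set, so one of them does. $\square$

## 6 Learning with Finite Recall

The constant in Theorem 2 is asymptotically exact.

**Theorem 3.** *Let $G$ be complete, $n$ odd and $1\le f<n/2$. Let $A_i$ be the median of all $n$ values, and let $\beta<1$. For the Gaussian model, $(A,\beta)$ is $f$-resilient whenever*
$$\tau>\frac{\pi f^2}{(n-2f+1)^2D}.$$

*Proof.* By symmetry, assume $\theta^*=\theta_+$. Fix $n'=n-f$ non-faulty agents, and put $q=(n+1)/2-f$. Let $a_t$ be the $q$-th smallest of their log-odds.

Every median computed by a non-faulty agent in round $t$ is at least $a_{t-1}$. So $x_t^i\ge a_{t-1}+U_t^i$ for every non-faulty $i$. By (6) and the ergodic theorem,
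$$\liminf_t\frac{x_t^i}t\ge\liminf_t\frac{a_t}t\ge m+\sigma\,\mathbb EZ_{(q)},$$
where $Z_{(1)}\le\dots\le Z_{(n')}$ are the order statistics of $n'$ standard Gaussians. By symmetry, $-2\,\mathbb EZ_{(q)}=\mathbb E[Z_{(q+f)}-Z_{(q)}]$.

Let $\mathsf N$ be the standard Gaussian distribution function. Comparing the Gaussian measure of a square with that of its inscribed disk gives $4\mathsf N(y)(1-\mathsf N(y))\le e^{-y^2/2}$. Hence
$$\mathbb E[Z_{(k+1)}-Z_{(k)}]=\binom{n'}k\int\mathsf N^k(1-\mathsf N)^{n'-k}\,dy\le\frac{\sqrt{2\pi}}4\binom{n'}k\int_0^1p^{k-1}(1-p)^{n'-k-1}dp=\frac{\sqrt{2\pi}\,n'}{4k(n'-k)}.$$
For $q\le k<q+f$ we have $4k(n'-k)\ge(n-2f+1)(n-1)$. Summing over these $k$ gives
$$-\mathbb EZ_{(q)}\le\sqrt{\pi/2}\,\frac f{n-2f+1}<\sqrt{\tau D/2}=\frac m\sigma.\qquad\square$$

The median is a monotone equivariant consensus map with constant $2$. Theorems 2 and 3 therefore give the following threshold.

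**Corollary 1.** *In the setting of Theorem 3, fix $\Gamma\ge2$. Let $\tau^*(D)$ be the infimum of the recalls at which some monotone equivariant consensus map with constant $\Gamma$ is $f$-resilient. Then*
$$\frac{\pi f^2}{(n-f+1)^2}\le\liminf_{D\to0}D\tau^*(D)\le\limsup_{D\to0}D\tau^*(D)\le\frac{\pi f^2}{(n-2f+1)^2}.$$

We finish with general networks and unequal signals. The argument combines the analysis of [15] with variance reduction by momentum [9].

Let $D_j$ be the divergence of agent $j$'s signal law under the true state from its law under the false state. Let $D_*$ be the minimum of $\sum_{j\in\mathcal S}D_j$ over both states and all source components $\mathcal S$ of reduced graphs. The condition $D_*>0$ is the identifiability condition of [15, Assumption 5]. Let $v$ be the maximum of $\sum_j\operatorname{Var}L_1^j$ over both states, and assume $v<\infty$.

**Theorem 4.** *Suppose Assumption 1 holds, $D_*>0$ and $\beta<1$. The trimmed-mean rule is $f$-resilient whenever $\tau>v/(\omega D_*)^2$.*

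*Proof.* By symmetry, assume $\theta^*=\theta_+$. On the non-faulty agents, $x_t=\sum_{r\le t}\Phi(t,r+1)U_r$. Up to a geometrically vanishing term, $U_r^j=D_j/(1-\beta)+\xi_r^j$. Here $\xi$ is centered, stationary and ergodic, and $\mathbb E\|\xi_r\|\le\sqrt{v/(1-\beta^2)}$.

Apply Proposition 1 to the means, and row-stochasticity to the fluctuations. On every sample path,
$$x_t^i\ge\frac{t\,\omega D_*}{1-\beta}-\sum_{r\le t}\|\xi_r\|-O(1).$$
By the ergodic theorem,
$$\liminf_t\frac{x_t^i}t\ge\frac{\omega D_*}{1-\beta}-\sqrt{\frac v{1-\beta^2}}>0.\qquad\square$$

In the Gaussian model, $v=2nD$ and $D_*\ge D$. By Theorems 2 and 4, the required recall is $\Theta(1/D)$ on every fixed network satisfying Assumption 1 with $f\ge1$. With more than two hypotheses, Theorem 4 applies to each pair separately, as in the pairwise rule of [15].

## 7 Conclusion

Long memory of private signals is an essential part of the defense of Su and Vaidya. For any fixed discount and message window, one Byzantine agent defeats every stable consensus map on a suitable weak signal model. For monotone equivariant pooling and Gaussian signals, the required recall is inversely proportional to the divergence. On the complete network with $f\ll n$, the constant of proportionality is asymptotically $\pi(f/n)^2$.

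Theorem 1 concerns time-invariant rules of the form (1), and its finite-alphabet version needs uniform continuity. The constant in Theorem 2 is proved only for monotone equivariant maps. We do not know whether other consensus maps can succeed with recall $o(1/D)$.
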